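# The Size of Tight Robust Counterparts of Small Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a semidefinite program must be to approximate, with level of conservativeness $1+\varepsilon$, the robust counterpart of an $n\times n$ linear matrix inequality. Perturbations are affine, and all coefficient matrices, including the nominal one, may depend on the decision vector. For symmetric perturbation sets with a semidefinite representation of size $s$, the worst-case answer is $s^{\Theta(1/\sqrt\varepsilon)}$, for every fixed $n\ge2$ and for $s$ large in terms of $\varepsilon$. The lower bound is unconditional, covers all semidefinite approximations, and already holds for polytopes and $n=2$. Plain interval uncertainty is almost as hard. For fixed $n\ge4$ and $l$ intervals, with $l$ large in terms of $n$ and $\varepsilon$, the size is at least $l^{\Omega(\varepsilon^{-1/2+2/(n+1)})}$, although robust feasibility can then be decided in polynomial time.

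## 1 Introduction

### 1.1 Conservativeness versus size

Ben-Tal, El Ghaoui and Nemirovski [2] study uncertain constraints

$$F_0(y)+\sum_{i=1}^l\delta_iF_i(y)\succeq0\quad\text{for all }\delta\in\mathcal D, \tag{1}$$

where the $F_i(y)\in\mathcal S^n$ are affine in $y$. They replace (1) by a small semidefinite program (SDP), bound its level of conservativeness, and list cases in which nothing is lost, starting with linear programming ($n=1$). Their concluding remarks ask how far conservativeness can be reduced at a reasonable size.

If $n$ grows with $l$, then (1) contains MAX-CUT [2, §5.1], and the known lower bounds for combinatorial problems become relevant [11, 13, 15]. That embedding is unavailable when $n$ is fixed, and several facts suggest that this case might be cheap.

- *Exact testing.* If $\mathcal D$ is a box, the matrix in (1) ranges over a zonotope of fixed dimension, whose vertices can be listed in polynomial time.
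- *Constant conservativeness.* For a box, the matrix cube theorem [4] gives an SDP of size $O(nl)$ with conservativeness $O(\sqrt n)$. The constant of that particular SDP is determined in [10].
- *Constant nominal matrix.* If $F_0(y)\equiv I$, it suffices to test (1), with a margin, on an $O(\sqrt\varepsilon)$-net of unit vectors. The cost is polynomial in $1/\varepsilon$. A related discretization is used in [16].

One might therefore hope for conservativeness $1+\varepsilon$ at a size polynomial in $l$ and $1/\varepsilon$, or even in $l$ and $\ln(1/\varepsilon)$, as for polyhedral approximations of the Lorentz cone [3]. We show that the *degree* of the polynomial in $l$ must grow as $\varepsilon\to0$.

The table gives our bounds on $\ln(\text{size})/\ln s$, where $s$ is the size of a representation of $\mathcal D$. They hold up to absolute constant factors, for fixed $n,\varepsilon$ and sufficiently large $s$.

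| Perturbation set | Order | Lower bound | Upper bound |
|---|---|---|---|
| worst symmetric set | $n\ge2$ | $\varepsilon^{-1/2}$ | $n^3\varepsilon^{-1/2}$ |
| box | $n\ge4$ | $n^{-5/2}\varepsilon^{-1/2+2/(n+1)}$ | $n^3\varepsilon^{-1/2}$ |
| box | $n=3$ | $\varepsilon^{-1/14}$ | $\varepsilon^{-1/2}$ |
| box | $n=2$ | $\sqrt{\ln(1/\varepsilon)}$ | $\varepsilon^{-1/2}$ |

Thus, for fixed $n\ge 2$ and large $d$, the best level of conservativeness that size $s^d$ can guarantee over all symmetric sets is $1+\Theta(d^{-2})$.

The upper bound uses matrix sums of squares, a standard tool for (1) [5, 18]. In the convergence estimates of [6, 12], the degree required grows with the number of variables. Ours does not.

### 1.2 Problem definition

Throughout, $0<\varepsilon\le1/2$, and $c,C$ denote positive absolute constants that may change from line to line. The set $\mathcal D\subset\mathbf R^l$ is nonempty, compact, convex and symmetric ($\mathcal D=-\mathcal D$). We write $\mathcal B_l=[-1,1]^l$.

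A *representation of size $r$* describes a set as a projection of the solutions of linear equations and one linear matrix inequality of order $r$. Several inequalities are counted as one block-diagonal inequality.

A *pencil* is a map $F(\delta)=F_0+\sum_i\delta_iF_i$ with $F_i\in\mathcal S^n$. Let $\mathcal X_{\mathcal D}$ be the cone of pencils that are positive semidefinite on $\mathcal D$. This is the robust feasible set of (1) when $y=(F_0,\dots,F_l)$. Every other instance of (1) arises from it by an affine substitution. We call $\mathcal X$ an *$\varepsilon$-approximation* if

$$\mathcal X_{(1+\varepsilon)\mathcal D}\subseteq\mathcal X\subseteq\mathcal X_{\mathcal D}.$$

In the terminology of [2, §2.1], such a set has level of conservativeness at most $1+\varepsilon$, and every approximation of level less than $1+\varepsilon$ is such a set.

Let $\sigma_n(\mathcal D,\varepsilon)$ be the least size of a representation of an $\varepsilon$-approximation. Padding with zeros shows that it is nondecreasing in $n$. By rescaling $\delta$,

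$$\mathcal X_{(1+\varepsilon)\mathcal D}=\{F+\varepsilon F_0:\ F\in\mathcal X_{\mathcal D}\}. \tag{2}$$

For a finite-dimensional space $V$ of real functions on a set $\Omega$, let $\Sigma(V)$ be the cone of sums $\sum_i g_ig_i^T$, where the vectors $g_i$ have entries in $V$. The matrix order will be clear from the context. If $v$ lists a basis of $V$, these sums are the functions $(I\otimes v)^TZ(I\otimes v)$ with $Z\succeq0$. For finite $\Omega$ the cone is closed, since the sum of the traces over $\Omega$ is at least a positive multiple of $\operatorname{Tr}Z$.

We use the following standard factorization (compare [9]).

**Lemma 1.1** *Let a nonempty set $\mathcal C$ have a representation of size $r$. There are matrices $B(u)\succeq0$ of order $r+1$, for $u\in\mathcal C$, such that every affine function $q$ that is nonnegative on $\mathcal C$ satisfies $q(u)=\operatorname{Tr}(A_qB(u))$ on $\mathcal C$. The matrix $A_q\succeq0$ can be chosen to depend semialgebraically on $q$.*

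**Proof.** Restrict the matrix inequality to the affine hull of its feasible set, and compress it to its range at a relative interior point. This keeps the feasible set and makes the inequality strictly feasible. Append a diagonal entry $1$, and pad with zeros if necessary. Strong duality now gives the identity on the lifted feasible set. Choose $A_q$ of least Frobenius norm, and choose one lift of each $u$. ∎

In particular, for $n=1$ the exact robust counterpart has a representation of size $s+1$.

Section 2 proves the upper bound. Section 3 reduces lower bounds on size to lower bounds on degree. Sections 4 and 5 construct the hard pencils for boxes and for polytopes.

## 2 A family of approximations

**Theorem 2.1** *If the symmetric set $\mathcal D$ has a representation of size $s$, then*

$$\sigma_n(\mathcal D,\varepsilon)\le (s+2)^{Cn^3/\sqrt\varepsilon}.$$

This covers the products of Euclidean balls considered in [2], for which $s\le2l$.

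Apply Lemma 1.1 to $\mathcal D$. Let $V$ be the space of functions on $\mathcal D$ spanned by the entries of $B(\delta)$ and $B(\delta)^{1/2}$. Then $\dim V\le(s+2)^2$, and $V$ contains all affine functions. Let $V^d$ be the span of $d$-fold products of elements of $V$. Put $\Sigma_d=\Sigma(V^d)$, and write $P\le_dQ$ for $Q-P\in\Sigma_d$. We have three rules.

(a) The cone $\Sigma_1$ contains every affine function that is nonnegative on $\mathcal D$, and every quadratic polynomial that is nonnegative on $\mathbf R^l$.

(b) A scalar element of $\Sigma_d$ times an element of $\Sigma_e$ lies in $\Sigma_{d+e}$.

(c) Let $q$ be affine with $0\le q\le2$ on $\mathcal D$. If a univariate polynomial $p$ of degree at most $e$, where $e\ge1$, is nonnegative on $[0,2]$, then $p(q)\in\Sigma_e$.

Rule (c) follows from (a), (b) and the Markov–Lukács theorem.

The pencils whose restriction to $\mathcal D$ lies in $\Sigma_d$ form a subset of $\mathcal X_{\mathcal D}$, with a representation of size at most $n(s+2)^{2d}$. By (2), it remains to show that $F+\varepsilon F_0\in\Sigma_d$ for all $F\in\mathcal X_{\mathcal D}$, with $d\le Cn^3/\sqrt\varepsilon$.

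Symmetry gives $0\preceq F(\delta)\preceq2F_0$ on $\mathcal D$. Restricting to the range of $F_0$ and applying a congruence, we assume for the rest of this section that $F_0=I$.

### 2.1 Estimating the perturbed matrix

The certificate imitates an adaptive procedure that estimates $F(\delta)$ more and more accurately. The scalar step uses the Jackson kernel, as does [12].

**Lemma 2.1** *For every integer $h\ge1$ there are finitely many numbers $x_j$ and polynomials $\pi_j$ of degree at most $3h-3$ such that, on $[0,2]$,*

$$\pi_j\ge0,\qquad\sum_j\pi_j=1,\qquad\sum_j\pi_j(x)(x-x_j)^2\le C\Big(\frac x{h^2}+\frac1{h^4}\Big).$$

**Proof.** Let $J(\psi)$ be the multiple of $(\sin(h\psi/2)/\sin(\psi/2))^6$ with mean $1$ on $[-\pi,\pi]$. It is an even trigonometric polynomial of degree $3h-3$. On this interval $J(\psi)\le Ch\min\{1,(h\psi)^{-6}\}$. Hence the means of $\psi^2J$ and $\psi^4J$ are at most $Ch^{-2}$ and $Ch^{-4}$.

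For $1\le j\le3h$, put $\psi_j=2\pi j/(3h)$ and $x_j=1-\cos\psi_j$. With $x=1-\cos\phi$, set

$$\pi_j(x)=\frac{J(\psi_j-\phi)+J(\psi_j+\phi)}{6h}.$$

Averaging over the nodes is exact for trigonometric degree less than $3h$. Thus $\sum_j\pi_j=1$, and the last sum in the lemma is the mean of $J(\psi)(\cos(\phi+\psi)-\cos\phi)^2$. The squared difference is at most $2\psi^2\sin^2\phi+\psi^4/2$, and $\sin^2\phi\le2x$. ∎

For $W\succ0$ with eigenvalues $\lambda_a$, define, in an eigenbasis of $W$,

$$\|X\|_W^2=\sum_{a,b}\frac{X_{ab}^2}{\lambda_a+\lambda_b},\qquad X\in\mathcal S^n.$$

Up to normalization, this is the Bures $\chi^2$ form used in adaptive quantum tomography [8]. It is the quadratic form of $(W\otimes I+I\otimes W)^{-1}$, so

$$W\preceq\kappa W'\quad\Longrightarrow\quad\|X\|_{W'}^2\le\kappa\|X\|_W^2. \tag{3}$$

Let $L$ solve $LW+WL=X$. Then $\operatorname{Tr}(LWL)=\frac12\|X\|_W^2$, and

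$$W+X+\tfrac12\|X\|_W^2I=(I+L)W(I+L)+\big[\operatorname{Tr}(LWL)I-LWL\big]. \tag{4}$$

The right side is a sum of terms $gg^T$ with $g$ affine in $X$. For the bracket, apply to each column $u$ of $LW^{1/2}$ the identity

$$\|u\|^2I-uu^T=\sum_{a<b}(u_ae_b-u_be_a)(u_ae_b-u_be_a)^T.$$

An *estimate* is a constant pair $(Y,\theta)$ with $Y\succeq0$ and $\theta>0$. Its *error* is the quadratic polynomial

$$\Psi(\delta)=\theta+\|F(\delta)-Y\|_{Y+\theta I}^2.$$

By (4), every estimate satisfies

$$F+\Psi I\in\Sigma_1. \tag{5}$$

**Lemma 2.2** *Let $(Y,\theta)$ have error $\Psi$, and let $0<\theta_0\le\min\{\theta,n^2\}$. For some $e\le Cn^3/\sqrt{\theta_0}$, there are finitely many scalar functions $w_j\in\Sigma_e$ and estimates $(Y_j,\theta_j)$, with errors $\Psi_j$, such that*

$$\theta_j\ge\theta_0,\qquad\sum_jw_j=1,\qquad\sum_jw_j\Psi_j\le_e\theta_0+\Psi/8.$$

**Proof.** Work in an eigenbasis of $W=Y+\theta I$. Put $h=\lceil C_1n/\sqrt{\theta_0}\rceil$, with $C_1$ a large absolute constant, and put $e=3hn^2+1$.

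$1^0$. Consider the $n^2$ unit vectors $\zeta$ of the form $e_a$ or $(e_a\pm e_b)/\sqrt2$, $a<b$. Each $q_\zeta=\zeta^TF\zeta$ takes values in $[0,2]$ on $\mathcal D$. For a multi-index $j=(j_\zeta)$, set

$$w_j=\prod_\zeta\pi_{j_\zeta}(q_\zeta)\in\Sigma_{e-1}.$$

These functions sum to $1$.

A diagonal entry of $F$ is one of the $q_\zeta$. An off-diagonal entry $F_{ab}$ is half the difference of two of them, whose sum is $F_{aa}+F_{bb}$. Define $Z_j\in\mathcal S^n$ by the same formulas, with $x_{j_\zeta}$ in place of $q_\zeta$. Lemma 2.1 and rules (a)–(c) give

$$\sum_jw_j(F-Z_j)_{ab}^2\le_eC\Big(\frac{F_{aa}+F_{bb}}{2h^2}+\frac1{h^4}\Big). \tag{6}$$

$2^0$. Let $Y_j$ be the projection of $Z_j$ onto the positive semidefinite cone in the norm $\|\cdot\|_W$. The function $\|F-Z_j\|_W^2-\|F-Y_j\|_W^2$ is nonnegative on $\mathcal D$. It is also *affine* in $\delta$, so it lies in $\Sigma_1$.

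With $X=F-Y$ we have

$$F_{aa}\le_12\lambda_a+\frac{X_{aa}^2}{4\lambda_a}\le_12\lambda_a+\tfrac12\|X\|_W^2.$$

Divide (6) by $\lambda_a+\lambda_b\ge2\theta$ and sum over $a,b$. Since $h^2\theta\ge1$ and $1\le_1\Psi/\theta$, we obtain

$$\sum_jw_j\|F-Y_j\|_W^2\le_e\frac{2Cn^2}{h^2\theta}\Psi\le_12^{-11}\Psi, \tag{7}$$

provided $C_1$ is large enough.

$3^0$. Set $\theta_j=\theta_0+(\theta+\|Y_j-Y\|_W^2)/32$. Identity (4), applied to $2(Y_j-Y)$, gives

$$W\preceq2Y_j+2(\theta+\|Y_j-Y\|_W^2)I\preceq64(Y_j+\theta_jI).$$

Using (3) and $\|Y_j-Y\|_W^2\le_12\|F-Y\|_W^2+2\|F-Y_j\|_W^2$, we get

$$\Psi_j\le_1\theta_0+\Psi/16+65\|F-Y_j\|_W^2.$$

Multiply by $w_j$, sum, and apply (7). ∎

### 2.2 Quality of approximation

**Proof of Theorem 2.1.** Start from the estimate $(I,n^2)$. Each entry $u$ of $F-I$ satisfies $1-u^2=(1-u)(1+u)\in\Sigma_2$. So the initial error satisfies $\Psi^{(0)}\le_22n^2$.

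At step $t\ge1$, apply Lemma 2.2 with $\theta_0=n^24^{-t}$ to every current estimate, and multiply the weights. The weights still sum to $1$. They lie in $\Sigma_{d_t}$, where $d_0=2$ and $d_t\le d_{t-1}+Cn^22^t$. By induction, the weighted sum $\Psi^{(t)}$ of the errors satisfies

$$\Psi^{(t)}\le_{d_t}n^24^{-t}+\Psi^{(t-1)}/8\le_{d_t}2n^24^{-t}.$$

Averaging (5) with these weights gives $F+2n^24^{-t}I\in\Sigma_{d_t+1}$. Stop at the first $t$ with $2n^24^{-t}\le\varepsilon$. Then $d_t+1\le Cn^3/\sqrt\varepsilon$. ∎

## 3 Arbitrary approximations

### 3.1 Invariance under congruence

The cone $\mathcal X_{(1+\varepsilon)\mathcal D}$ is invariant under all congruences, however ill-conditioned. This forces every $\varepsilon$-approximation to contain a matrix sum-of-squares certificate. The local expansion used below is modelled on Scheiderer [17] and Fawzi [7].

For $t\in\mathbf R^{n-1}$, write $F[\delta,t]=(1,t)^TF(\delta)(1,t)$.

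**Lemma 3.1** *Let $n\ge2$, let an $\varepsilon$-approximation $\mathcal X$ have a representation of size $r$, and let $\Omega\subset\mathcal D$ be finite. There is a space $V$ of functions on $\Omega$, with $\dim V\le n(r+1)^2$, such that $F|_\Omega\in\Sigma(V)$ for every $F\in\mathcal X_{(1+\varepsilon)\mathcal D}$.*

**Proof.** Lemma 1.1, applied to $\mathcal X$, gives

$$F[\delta,t]=\operatorname{Tr}(A(\delta,t)B(F)),\qquad F\in\mathcal X,\ \delta\in\Omega.$$

The finitely many functions $G(\delta,\cdot)=A(\delta,\cdot)^{1/2}$ are semialgebraic. Hence they are all of class $C^2$ near some common point $t_0$.

Compress $B(F)$ to the sum of the ranges of all the $A(\delta,t)$. The identity remains valid. Some finite sum of the $A(\delta,t)$ is positive definite on this subspace, so $B(F)$ now stays bounded when $F$ does.

Fix $F\in\mathcal X_{(1+\varepsilon)\mathcal D}$. For $0<\rho\le1$, define a congruent pencil by

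$$F^\rho[\delta,t]=(\rho,t-t_0)^TF(\delta)(\rho,t-t_0).$$

These pencils lie in $\mathcal X$ and are bounded, so the matrices $B_\rho=B(F^\rho)$ are bounded. Put $t=t_0+\rho\tau$. Taylor's formula gives, for every $\tau$,

$$F[\delta,\tau]=\big\|\rho^{-1}B_\rho^{1/2}G(\delta,t_0+\rho\tau)\big\|_F^2=\lim_{\rho\to0}\Big\|B_\rho^{1/2}\Big(\rho^{-1}G(\delta,t_0)+\sum_j\tau_j\partial_jG(\delta,t_0)\Big)\Big\|_F^2.$$

Let $V$ be spanned by the entries of $G(\cdot,t_0)$ and of the $\partial_jG(\cdot,t_0)$. The last display exhibits $F|_\Omega$ as a limit of elements of the closed cone $\Sigma(V)$. ∎

### 3.2 From dimension to degree

Let $\mathcal A$ be a finite set. A function on $\mathcal A^m$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. For a positive semidefinite matrix function $f$ on $\mathcal A^m$, let $\operatorname{sos}(f)$ be the least degree of a matrix function $G$ with $f=G^TG$.

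The next lemma is a matrix-valued lifting statement in the style of Lee, Raghavendra and Steurer [13]. The recursion in step $2^0$ is that of Kothari and Lin [11], with averaging over sets of coordinates in place of noise.

**Lemma 3.2** *Fix $f$ with $\operatorname{sos}(f)=d\ge1$, and let $N$ be sufficiently large in terms of $f$. Let $V$ be a space of functions on $\mathcal A^N$ such that $x\mapsto f(x_T)$ lies in $\Sigma(V)$ for every ordered $m$-tuple $T$ of distinct indices. Then $\dim V>N^{d/7}$.*

**Proof.** $1^0$. Put $R=\dim V$. Choose $R$ points maximizing the absolute value of the evaluation determinant of a basis of $V$. By Cramer's rule, the Lagrange basis $v$ at these points has entries bounded by $1$. Thus $A_0=vv^T$ has operator norm at most $R$ everywhere.

Coefficients in this basis are values at the chosen points. So for each $T$ there are $R\times n$ matrices $C_i$ with

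$$f(x_T)=\sum_iC_i^TA_0(x)C_i,\qquad\sum_i\|C_i\|_F^2\le R\max\operatorname{Tr}f. \tag{8}$$

$2^0$. Put $b=\lfloor\sqrt{N-m}\rfloor$. Choose uniformly at random a tuple $T$ and sets $J_1,\dots,J_b$ of $b$ indices each, all pairwise disjoint. Let $\mathbf E_J$ denote averaging over the coordinates in $J$. Define

$$G_j=A_{j-1}^{1/2},\qquad H_j=\mathbf E_{J_j}G_j,\qquad A_j=\mathbf E_{J_j}A_{j-1}-H_j^2.$$

With $\mu=\max_x\|G_j(x)\|$, we have

$$0\preceq A_j=\mathbf E_{J_j}(G_j-H_j)^2\preceq\mathbf E_{J_j}(G_j-\tfrac\mu2I)^2\preceq\tfrac{\mu^2}4I.$$

Therefore $\|A_j(x)\|\le4^{-j}R$. Moreover,

$$\mathbf E_{T^c}A_0=\mathbf E_{T^c}\Big(\sum_{j=1}^bH_j^2+A_b\Big). \tag{9}$$

$3^0$. Take the orthogonal (Efron–Stein) decomposition $G_j=\sum_\alpha G_j^\alpha$, indexed by sets $\alpha$ of coordinates. Then $H_j$ consists of the terms with $\alpha\cap J_j=\emptyset$. Let $H_j'$ collect those among them with $|\alpha\cap T|\ge d$.

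Condition on $J_1,\dots,J_{j-1}$ and on the set $T\cup J_j$. This fixes $G_j$, while $T$ is a uniform $m$-subset of $T\cup J_j$. The term $\alpha$ enters $H_j'$ only if $\alpha\cap(T\cup J_j)$ has at least $d$ elements and lies in $T$. This has probability at most $(m/b)^d$.

Since $\|G_j(x)\|_F^2\le4^{1-j}R^2$, some choice of $T,J_1,\dots,J_b$ satisfies

$$\sum_j\mathbf E_x\|H_j'(x)\|_F^2\le2R^2(m/b)^d.$$

Fix this choice.

$4^0$. Stack the matrices $H_jC_i$ and $A_b^{1/2}C_i$ over all $i,j$ and all values of the coordinates outside $T$, and multiply by $|\mathcal A|^{-(N-m)/2}$. By (8) and (9), the resulting function $G$ on $\mathcal A^m$ satisfies $f=G^TG$.

Removing the contributions of the $H_j'$ and of $A_b^{1/2}$ leaves a function of degree at most $d-1$. The removed part has mean squared Frobenius norm at most

$$R^3\big(2(m/b)^d+4^{-b}\big)\max\operatorname{Tr}f.$$

If $R\le N^{d/7}$ were possible for arbitrarily large $N$, this bound would tend to zero. Then $f$ would lie in the closed cone of sums of squares of functions of degree at most $d-1$, a contradiction. ∎

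Since $n(r+1)^2>N^{d/7}$ implies $r\ge N^{d/15}$ for large $N$, the two lemmas give the following.

**Corollary 3.1** *Fix $f:\mathcal A^m\to\mathcal S^n$, with $n\ge2$ and $\operatorname{sos}(f)=d\ge1$, and let $N$ be sufficiently large in terms of $f$. Suppose $\mathcal A^N$ is identified with a subset of $\mathcal D$, in such a way that every $f(x_T)$ is the restriction of a pencil in $\mathcal X_{(1+\varepsilon)\mathcal D}$. Then $\sigma_n(\mathcal D,\varepsilon)\ge N^{d/15}$.*

## 4 Interval uncertainty

**Theorem 4.1** *For $n\ge2$ and $l\ge l_0(n,\varepsilon)$, one has $\sigma_n(\mathcal B_l,\varepsilon)\ge l^{c\gamma_n(\varepsilon)}$, where*

$$\gamma_2=\sqrt{\ln(1/\varepsilon)},\qquad\gamma_3=\varepsilon^{-1/14},\qquad\gamma_n=n^{-5/2}\varepsilon^{-\frac12+\frac2{n+1}}\quad(n\ge4).$$

The same bound holds for a product of $l$ Euclidean balls of any dimensions, by using one coordinate in each.

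### 4.1 Pencils from packings

Our pencils express the fact that a point belongs to at most one of several disjoint ellipsoids.

**Lemma 4.1** *Let $a_1,\dots,a_m\in\mathbf R^{n-1}$. Let $Q_i$ be positive semidefinite quadratic forms for which the sets $\{t:Q_i(t-a_i)<1\}$ are pairwise disjoint. Suppose that test points $\tau_1,\dots,\tau_q$, weights $\lambda_{iu}\in[0,1]$ and numbers $\Lambda,\Gamma\ge1$ satisfy*

- *$\sum_u\lambda_{iu}(\tau_u-a_i)=0$ for every $i$;*
- *$Q_i(\tau_u-a_i)\le\Lambda$ whenever $\lambda_{iu}>0$;*
- *$\sum_iQ_i(\tau_u-a_i)\le\Gamma$ for every $u$.*

*Put $h=q^{-1}\sum_{i,u}\lambda_{iu}$. If $200\varepsilon\Gamma\le1$, then some $F\in\mathcal X_{(1+\varepsilon)\mathcal B_m}$ has $\operatorname{sos}(F)\ge\frac1{14}\sqrt{h/\Lambda}$ on $\{\pm1\}^m$.*

**Proof.** We may assume $h>0$.

$1^0$. Use the coordinates $x_i=(1+\delta_i)/2$, and set

$$p(x,t)=1+\sum_ix_i\big(Q_i(t-a_i)-1\big).$$

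For $x\in[0,1]^m$, at most one term of the sum is negative, and that term is at least $-1$. Hence $p\ge0$, and $p$ defines a pencil in $\mathcal X_{\mathcal B_m}$. Let $p_0(t)$ be its value at the centre of the box. By (2), $f=p+\varepsilon p_0$ defines a pencil $F\in\mathcal X_{(1+\varepsilon)\mathcal B_m}$.

Let $\mathcal T$ be the convex hull of the test points. By convexity, $0\le\varepsilon p_0\le2\varepsilon\Gamma\le1/100$ on $\mathcal T$.

$2^0$. Suppose $f(x,t)=\|g(x,t)\|^2$ for $x\in\{0,1\}^m$, with $g$ affine in $t$ and of degree at most $d$ in $x$. For $t,t'\in\mathcal T$, the parallelogram identity gives

$$\|g(0,t)-g(0,t')\|^2=2f(0,t)+2f(0,t')-4f\big(0,\tfrac{t+t'}2\big)\le\tfrac4{100}.$$

Let $\phi(x,t)$ be the component of $g(x,t)$ along the unit vector in the direction of $g(0,\tau_1)$. Then $\phi(0,t)\ge0.8$ on $\mathcal T$.

If some $\lambda_{iu}$ is positive, then $a_i\in\mathcal T$. Since $p(e_i,a_i)=0$, we then have $\phi(e_i,a_i)\le0.1$. As $\phi$ is affine in $t$, the first hypothesis yields

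$$\frac1q\sum_{u,i}\lambda_{iu}\big(\phi(0,\tau_u)-\phi(e_i,\tau_u)\big)\ge\frac h2. \tag{10}$$

In particular, $d\ge1$.

$3^0$. For $\theta\in[0,1]$, let the $x_i$ be independent Bernoulli variables with means $\theta\lambda_{iu}$, and put $\psi_u(\theta)=\mathbf E\,\phi(x,\tau_u)$. This is a polynomial of degree at most $d$. With $h_u=\sum_i\lambda_{iu}$,

$$\psi_u(\theta)^2\le\mathbf Ef(x,\tau_u)\le2+\theta\Lambda h_u.$$

The left side of (10) is the average of $-\psi_u'(0)$ over $u$.

The odd polynomial $\omega(z)=(\psi_u(z^2)-\psi_u(0))/z$ has degree less than $2d$. For $0<|z|\le1$ it satisfies $|\omega(z)|\le3/|z|+\sqrt{\Lambda h_u}$. Let $\mu=\max_{[-1,1]}|\omega|$.

Bernstein's inequality gives $|\omega'(z)|\le2d\mu/\sqrt{1-z^2}$. Hence $|\omega(z)|\le\mu/2$ for $|z|\le1/(8d)$, and consequently $\mu\le24d+\sqrt{\Lambda h_u}$. It follows that

$$|\psi_u'(0)|=|\omega'(0)|\le48d^2+2d\sqrt{\Lambda h_u}.$$

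Averaging over $u$ and using (10), we find $h/2\le48d^2+2d\sqrt{\Lambda h}$. One of the two terms is at least $h/4$, which gives the bound. ∎

### 4.2 Three examples

**Proof of Theorem 4.1.** Apply Corollary 3.1 with $\mathcal A=\{\pm1\}$ and $N=l$. It suffices to find some $m$ and some $F\in\mathcal X_{(1+\varepsilon)\mathcal B_m}$ with $\operatorname{sos}(F)\ge c\gamma_n(\varepsilon)$.

When $\gamma_n(\varepsilon)$ is below an absolute constant, the nonconstant pencil $(2+\delta_1)I$ will do. Otherwise, the integers $m$ and $J$ chosen below are positive.

*Balls on a grid ($n\ge4$).* Put $k=n-1$ and

$$m=\big\lfloor(6400n^2\varepsilon)^{-k/(k+2)}\big\rfloor,\qquad\nu=\lceil m^{1/k}\rceil.$$

Choose $m$ distinct centres in $\{0,2,\dots,2\nu-2\}^k$, and let $Q_i=\|\cdot\|^2$. The test points are $0$ and $2k\nu e_j$, $1\le j\le k$. Their simplex contains the centres, and we take the $\lambda_{iu}$ to be barycentric coordinates.

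Then $h=m/n$. The squared diameter of the simplex is at most $\Lambda=32n^2m^{2/k}$, and $\Gamma=m\Lambda$ satisfies $200\varepsilon\Gamma\le1$. Lemma 4.1 gives

$$\operatorname{sos}(F)\ge cn^{-3/2}m^{\frac12-\frac1k}\ge cn^{-5/2}\varepsilon^{-\frac{k-2}{2(k+2)}}=c\gamma_n(\varepsilon).$$

*Thin ellipses ($n=3$).* Consider integers with $J$ digits in base $5$. Let $\alpha$ range over those with digits in $\{0,1\}$, and $\beta$ over those with digits in $\{0,2\}$. The test points are $(-1,2\alpha)$ and $(1,2\beta)$.

For each pair $i=(\alpha,\beta)$, give weight $1$ to its two test points and weight $0$ to the others. Set

$$a_i=(0,\alpha+\beta),\qquad Q_i(t)=900t_1^2+16\big(t_2-(\beta-\alpha)t_1\big)^2.$$

To check disjointness, take two distinct pairs. Let $j$ be the highest position at which their digits differ. Let $S$ and $S'$ be the differences between their values of $\alpha+\beta$ and of $\beta-\alpha$, respectively. A digit of $\alpha+\beta$ determines the corresponding digits of both $\alpha$ and $\beta$. So $S$ is a nonzero integer, and

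$$|S|\ge5^j-\tfrac34(5^j-1)>\tfrac145^j,\qquad|S'|\le\tfrac34(5^{j+1}-1)<15|S|.$$

A common point of the two ellipses would satisfy $|t_1|<1/30$ and $|S+S't_1|<1/2$. This is impossible, since $|S+S't_1|>|S|/2$.

Here $h=2^J$, $\Lambda=900$ and $\Gamma=C\cdot100^J$. The largest $J$ with $200\varepsilon\Gamma\le1$ gives $\operatorname{sos}(F)\ge c2^{J/2}\ge c\varepsilon^{-1/14}$.

*Gaps of the Cantor set ($n=2$).* For a sign word $w$ of length $j$, put $a_w=\sum_{i\le j}w_i3^{-i}$. Use the words of length $0\le j<J$ as centres, with $Q_w(t)=36\cdot9^jt^2$. The corresponding intervals are distinct gaps of the middle-thirds Cantor set in $[-\frac12,\frac12]$.

Use the words of length $J$ as test points. The weight is $1$ when the word of the centre is a prefix of the word of the test point, and $0$ otherwise. Each centre is the mean of its test points. We have $h=J$, $\Lambda=9$ and $\Gamma=36\cdot18^J$. The largest admissible $J$ gives $\operatorname{sos}(F)\ge c\sqrt{\ln(1/\varepsilon)}$. ∎

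## 5 Polyhedral uncertainty

For polytopes, the exponent in Theorem 2.1 has the right order in $\varepsilon$ already at $n=2$. This is the case of a single conic quadratic constraint with two rows.

**Theorem 5.1** *For $s\ge s_0(\varepsilon)$ there is a symmetric polytope $\mathcal D$, the projection of a polyhedron with at most $s$ inequalities, such that*

$$\sigma_n(\mathcal D,\varepsilon)\ge s^{c/\sqrt\varepsilon}\quad\text{for all }n\ge2.$$

The idea is to superpose $z$ copies of a pencil that needs quadratic terms in its certificate, while hiding which parameters belong to the same copy. A certificate of low degree then pays for order $z^2$ pairs of parameters, but its squared norm is only of order $z$.

**Proof.** It suffices to treat $n=2$. By Theorem 4.1, we may assume that $\varepsilon$ is smaller than any given absolute constant.

$1^0$. *A fixed pencil.* The last example of section 4 provides an absolute constant $K\ge2$ and a $2\times2$ pencil

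$$E(a)=E_0+\sum_{k=1}^Ka_kE_k,$$

positive semidefinite on $\mathcal B_K$, with $\operatorname{sos}(E)\ge2$. Scale it so that $E_0\preceq I$. Then $\|E_k\|\le1$ for all $k$.

There is an absolute constant $\eta\in(0,1]$ with the following property.

> $(*)$ If $0\le\eta'\le\eta$ and $E+\eta'I=G^TG$ on $\{\pm1\}^K$, then the Fourier coefficients of $G$ of degree at least $2$ have total squared Frobenius norm at least $\eta$.

Indeed, otherwise deleting those coefficients would exhibit $E$ as a limit of sums of squares of affine functions.

Put $m=\lfloor\eta/(4K\varepsilon)\rfloor$ and $M=4Km$. Then $\varepsilon M\le\eta$, and we may assume $m\ge K$.

$2^0$. *Bins and items.* There are $m$ bins, and $m$ items in each of $K$ colours. Every bin has a type in $\{0,\dots,K\}$.

- A bin of type $0$ holds one item of each colour.
- A bin of type $k\ge1$ holds two items of colour $k$, none of colour $k+1$, and one of each other colour.

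Colours and nonzero types are indexed cyclically.

For each bin $i$, a variable $X_i$ records a type, a sign $a_i$, and a set of items of the composition required by that type. For each item $e$, a variable $Y_e$ names a bin. These variables need not agree with each other. We give them a common finite alphabet $\mathcal A$, the product of the two alphabets, and ignore the unused component of each variable.

Let $z_k$ be the number of bins of type $k\ge1$, let $\bar z$ be the mean of $z_1,\dots,z_K$, and let $b_k$ be the sum of the signs of the bins of type $k$. Define

$$\Pi=\sum_{i,e}\big|\mathbf 1[e\in X_i]-\mathbf 1[Y_e=i]\big|,\qquad f=\bar zE_0+\sum_kb_kE_k+\Pi I.$$

Thus $f$ is a sum of functions of at most two variables.

$3^0$. *The perturbation set.* Let $P$ be the polytope of families $\mu=(\mu_{ij})_{1\le i<j\le N}$ of probability distributions on $\mathcal A^2$ with consistent one-variable marginals. Point masses identify $\mathcal A^N$ with a subset of $\hat P=\{1\}\times P$. Set

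$$\mathcal D=\operatorname{conv}(\hat P\cup-\hat P)=\{(t-t',\mu-\mu'):\ \mu\in tP,\ \mu'\in t'P,\ t,t'\ge0,\ t+t'=1\}.$$

The only inequalities needed are $\mu,\mu'\ge0$, and there are at most $|\mathcal A|^2N^2$ of them. Take $N=\lfloor\sqrt s/|\mathcal A|\rfloor$.

Place the variables of $2^0$ at any tuple $T$ of distinct positions. Taking expectations term by term extends $z_k$, $b_k$, $\Pi$ and $f$ to linear functions of $\mu$. On $P$ we have

$$|b_k|\le z_k,\qquad\sum_kz_k\le m,\qquad0\le\Pi\le2Km.$$

The last bound holds because every bin holds $K$ items and every item names one bin. Counting the items of colour $k$ gives

$$z_k-z_{k-1}=\sum_i\ \sum_{e\text{ of colour }k}\big(\mu[e\in X_i]-\mu[Y_e=i]\big).$$

Hence $\sum_k|z_k-z_{k-1}|\le\Pi$, and so $|b_k|\le\bar z+\Pi$. It follows that, on $P$,

$$0\preceq(\bar z+\Pi)E_0+\sum_kb_kE_k\preceq f\preceq MI.$$

The pencil $F(\delta_0,\mu)=M(1-\delta_0)I+f(\mu)$ is therefore positive semidefinite on $\hat P$ and on $-\hat P$, hence on $\mathcal D$. Its nominal matrix is $MI$. By (2), $f(x_T)+\varepsilon MI$ is the restriction of a pencil in $\mathcal X_{(1+\varepsilon)\mathcal D}$.

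By Corollary 3.1, it remains to prove

$$\operatorname{sos}(f+\varepsilon MI)\ge c\sqrt m. \tag{11}$$

$4^0$. *A univariate polynomial.* Suppose $f+\varepsilon MI=G^TG$, with $G$ of degree at most $d$. Let $\omega$ denote all the data except the signs, with the unused components fixed. Expand in the signs:

$$G=\sum_{|\alpha|\le d}G_\alpha(\omega)\prod_{i\in\alpha}a_i.$$

Each $G_\alpha$ has degree at most $d$. Put

$$H(\omega)=\sum_\alpha\|G_\alpha(\omega)\|_F^2\ \mathbf 1[\alpha\text{ contains bins of two different nonzero types}].$$

For an integer $0\le z\le m/K$, draw $\omega$ as follows. Assign the types uniformly, with exactly $z$ bins of each nonzero type. The bins then have exactly $m$ places of each colour. Fill these places by independent uniform bijections, and let $Y_e$ name the bin containing $e$. Then $\Pi=0$. Define $p(z)=\mathbf EH(\omega)$.

Parseval's identity in the signs gives

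$$0\le p(z)\le\operatorname{Tr}(zE_0+\varepsilon MI)\le2z+2.$$

When $z=1$, the function $f$ is $E$ evaluated at the signs of the $K$ bins of nonzero type. Stack $G$ over all values of the other signs, and normalize. This gives a factor of $E+\varepsilon MI$ whose coefficients of degree at least $2$ have total squared norm $H(\omega)$. By $(*)$, we have $p(1)\ge\eta$.

We claim that $p$ agrees with a polynomial of degree at most $3d$ that is divisible by $z^2$. The function $H$ is a linear combination of indicators of events. Each event prescribes at most $3d$ variables (without their signs), among them two bins of different nonzero types. It involves at most $3d$ bins: the prescribed ones, and those named by prescribed items. Split the event further by prescribing the types of all these bins.

Given the types, the event only says that certain items lie in certain bins. Its conditional probability depends on $m$ and on the types of the bins involved, and not on $z$. If $j_k$ of these bins are prescribed to have type $k$, the probability of these types is

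$$\frac{(m-Kz)_{j_0}\prod_{k=1}^K(z)_{j_k}}{(m)_{j_0+\dots+j_K}},$$

where $(u)_j=u(u-1)\cdots(u-j+1)$. This polynomial has degree at most $3d$. At least two of $j_1,\dots,j_K$ are positive, so it is divisible by $z^2$. The claim follows.

$5^0$. *The degree bound.* The polynomial $\tilde p(z)=p(z)/z$ satisfies $\tilde p(0)=0$ and $\tilde p(1)\ge\eta$. It takes values in $[0,4]$ at the integers $0,\dots,\lfloor m/K\rfloor$.

We use the inequality of Ehlich–Zeller and Rivlin–Cheney, in the form given in [14]. If a polynomial takes values in $[0,\beta]$ at $0,1,\dots,L$, and its derivative has modulus at least $\eta$ somewhere in $[0,L]$, then its degree is at least $\sqrt{\eta L/(\eta+\beta)}$. Therefore

$$3d\ge\sqrt{\eta\lfloor m/K\rfloor/(\eta+4)},$$

which proves (11). ∎

**Remark 5.1** The averaging in $4^0$ is the symmetrization method of query complexity, used in [14] and, for collision problems, in [1].

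## 6 Concluding Remarks

A scalar uncertain inequality has an exact robust counterpart about as small as the description of its perturbation set. For every fixed order $n\ge2$, conservativeness $1+\varepsilon$ instead costs size $s^{\Theta(1/\sqrt\varepsilon)}$, in the worst case over symmetric sets and for large $s$. For the boxes and products of balls in [2], no approximation has size $\varphi(\varepsilon)\,l^{O(1)}$, whatever the function $\varphi$. For these sets the power $1/2$ of $1/\varepsilon$ cannot be replaced by a smaller one valid for all $n$.

The lower bounds concern a single SDP in which the nominal matrix varies with the decision. They are not lower bounds on running time, and we have not estimated the thresholds $s_0$ and $l_0$.

For boxes, our two bounds on the exponent agree up to powers of $\ln(1/\varepsilon)$ when $n$ is of order $\ln(1/\varepsilon)$. The exact rate for a box and a fixed $n$ remains open. The gap is widest at $n=2$.
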